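# THE HARRELL–DAVIS ESTIMATOR IS LOCALLY MINIMAX IN INTEGRATED ERROR WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Smoothed quantile estimators are usually compared through second order terms of the mean square error, under smoothness assumptions on the quantile function. By that standard the bandwidth implicit in the Harrell–Davis estimator is too small. We drop smoothness, integrate the mean square error over the level $p$, and find the exact local asymptotic minimax risk. It is the integrated variance of the sample quantile, and the Harrell–Davis estimator attains it. When levels are weighted by $p(1-p)$, this holds at every nondegenerate distribution with finite variance, whether discrete, singular or absolutely continuous. With constant weight, which gives squared Wasserstein loss, it holds under a tail condition. That condition covers all nondegenerate bounded distributions and the normal, exponential, double exponential and lognormal. A corresponding result is proved for every power loss.

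The sample quantile need not attain the bound. Under the same conditions, its integrated mean square error is asymptotically twice the bound for sample size $2n$, and its efficiency lies asymptotically between $1/\sqrt2$ and 1. The lower value occurs at every distribution with a gap in its support and a finite moment of order above four. There the sample quantile needs twice as many observations as the Harrell–Davis estimator.

At those distributions we also settle the choice of smoother. Among kernels with all moments finite and bandwidths proportional to $[p(1-p)/n]^{1/2}$, only the Gaussian smoothing of Harrell and Davis is efficient. Among fixed subsampling fractions for the Kaigh–Lachenbruch estimator, only one half is efficient.

**KEY WORDS:** Bootstrap; $L$-estimators; Local asymptotic minimax; Quantiles; Wasserstein distance.

## 1. QUANTILE ESTIMATORS

Consider a random sample $X_1,\dots,X_n$ from a distribution $F$ that need not be continuous. Write $X_{(1)}\le\dots\le X_{(n)}$ for the ordered sample and $Q$ for the left continuous quantile function. Put $q=1-p$ and $\sigma_p=(pq/n)^{1/2}$.

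An $L$-estimator with nonnegative weights summing to one is the average of $X_{(I_p)}$ over a random rank $I_p$, drawn independently of the data. The main estimators compared by Sheather and Marron (1990) have this form.

- The sample quantile $SQ_p$ has $I_p=\lceil np\rceil$.
- The estimator $HD_p$ of Harrell and Davis (1982) has $I_p=\lceil nY\rceil$, where $Y$ is beta with parameters $(n+1)p$ and $(n+1)q$.
- The estimator $B_p$ of Brewer (1986) has $I_p-1$ binomial $(n-1,p)$.
- The estimator $KL_p$ of Kaigh and Lachenbruch (1982), with subsample size $k$, has $I_p=j+N$. Here $j=\lceil kp\rceil$, $Y$ is beta $(j,k+1-j)$, and $N$ is binomial $(n-k,Y)$ given $Y$.
- The kernel estimator $KQ_p$ has $I_p=\lceil n(p+h\xi)\rceil$, where $\xi$ has density $K$. Ranks outside $\{1,\dots,n\}$ are moved to the nearest end.

When $Q$ is smooth near $p$, suitable smoothing improves on $SQ_p$ in a second order term (Reiss 1980; Falk 1984). Sheather and Marron showed that the best bandwidth for that term is typically of order $n^{-1/3}$. They identified $HD_p$ as essentially a Gaussian kernel estimator with $h=\sigma_p$, and so judged it asymptotically suboptimal, although it did well in their simulations. They also found that no estimator gained much over $SQ_p$. This leaves the question of how much any estimator can gain when nothing is known about smoothness, and which estimator achieves the gain. We answer it for error integrated over $p$.

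Fix $r\ge1$ and a weight $\omega(p)=\omega_0(p)(pq)^a$, where $a\ge0$ and $\omega_0$ is continuous and positive on $[0,1]$. The risk of an estimator $T=(T_p)$ is

$$R_n(T,F)=E\int_0^1|T_p-Q(p)|^r\,\omega(p)\,dp .$$

For $\omega=1$ and nondecreasing $T$, this is the expected $r$th power of the Wasserstein distance of order $r$. For $r>1$, the *estimator built from* $I_p$ is

$$T_p=\arg\min_c\sum_{i=1}^nP(I_p=i)\,|X_{(i)}-c|^r .$$

When $r=2$ it is the $L$-estimator itself.

We call the ranks *local with limit $W$* if

$$\|I_p/n-p\|_b\le C_b(\sigma_p+n^{-1})\quad\text{for all } b\ge1,\ n \text{ and } p, \tag{1.1}$$

$$(I_p/n-p)/\sigma_p\to W\ \text{ in distribution whenever } npq\to\infty. \tag{1.2}$$

Here $\|\cdot\|_b$ is the $L_b$ norm. Let $Z$ be standard normal. It is checked in the Appendix that

- $W=0$ for $SQ_p$, and $W=Z$ for $HD_p$ and $B_p$;
- $W=[(1-\theta)/\theta]^{1/2}Z$ for $KL_p$, if $k/n\to\theta\in(0,1]$;
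- $W=\gamma\xi$ for $KQ_p$, if $h=\gamma\sigma_p$ and $K$ has all moments.

The empirical distribution function is asymptotically minimax (Dvoretzky, Kiefer and Wolfowitz 1956; Millar 1979). This property passes to its inverse through the delta method only when $Q$ is regular. For general $F$, Bobkov and Ledoux (2019) bounded the squared Wasserstein risk of the empirical distribution above and below by multiples of $n^{-1}\sum\mathrm{Var}\,X_{(i)}$. Singh and Póczos (2018) and Niles-Weed and Berthet (2022) obtained worst case rates over classes. Feldman, McMillan, Sivakumar and Talwar (2024) studied optimality at individual distributions, up to logarithmic factors, for the distance of order one and mainly under privacy constraints. We use likelihood ratio neighborhoods, as they do. Lando and Tedesco (2026) studied a related smoother based on expected order statistics and reported numerical gains. To our knowledge, the exact local risk without regularity has not been found before.

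Three older ideas lie behind the proofs. Bootstrap averaging acts as Gaussian smoothing at a discontinuity (Bühlmann and Yu 2002). Averaging against the likelihood is optimal in a location problem (Pitman 1939). Dirichlet priors give beta posteriors for values of a distribution function (Ferguson 1973).

## 2. ASYMPTOTIC EFFICIENCY OF $HD_p$ AND RELATED ESTIMATORS

Proofs are collected in the Appendix. The efficiency bound will be

$$V_n(F)=\int_0^1\min_cE|SQ_p-c|^r\,\omega(p)\,dp .$$

For $r=2$ and $\omega=1$ it equals $n^{-1}\sum_i\mathrm{Var}\,X_{(i)}$.

We need the most extreme observations to make a negligible contribution. Let $Q^m$ be $Q$ clipped to the interval $[Q(m/n),Q(1-m/n)]$, and put

$$\tau_{n,m}(F)=(m/n)^a\int_0^1|Q(p)-Q^m(p)|^r\,dp .$$

The distribution is allowed to change with $n$. The results are therefore uniform, and they cover such cases as rounding to a shrinking grid.

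*Condition T.* The distributions $F_n$ are nondegenerate and have finite $r$th moments. There is a sequence $m_n\to\infty$, with $m_n/n\to0$, such that $\tau_{n,m_n}(F_n)=o\{V_n(F_n)\}$.

*Lemma 1.* A fixed nondegenerate $F$ with finite $r$th moment satisfies Condition T in each of the following cases:

(i) $a\ge r/2$;

(ii) $Q$ has a jump and $E|X_1|^{2r}<\infty$;

(iii) $r=2$, $a=0$, and in each tail $Q$ is either bounded, or locally absolutely continuous with $uQ'(u)$, respectively $uQ'(1-u)$, slowly varying as $u\to0$.

Case (i) shows that finite variance suffices when $r=2$ and $\omega=pq$. A jump of $Q$ is a gap in the support of $F$. Case (iii) includes the four distributions in the simulation study of Sheather and Marron.

Let $\mathcal N(F,\varepsilon)$ be the set of distributions $G$ with $|dG/dF-1|\le\varepsilon$. An estimator tailored to this neighborhood knows the support and atoms of $F$, and knows every probability to within a factor $1\pm\varepsilon$.

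*Theorem 1.* Suppose that Condition T holds, $\varepsilon_n\to0$ and $m_n\varepsilon_n^2\to\infty$. Put $\mathcal N_n=\mathcal N(F_n,\varepsilon_n)$.

(i) For $r\ge1$, with the infimum taken over all estimators,

$$\inf_T\sup_{G\in\mathcal N_n}R_n(T,G)\ge\{1-o(1)\}\,V_n(F_n).$$

(ii) For $r>1$, let $T$ be built from local ranks with standard normal limit. Then

$$\sup_{G\in\mathcal N_n}\left|\frac{R_n(T,G)}{V_n(F_n)}-1\right|\to0 .$$

For $r=2$ this applies to $HD$, to $B$, and to $KL$ with $k\sim n/2$. For $r=1$ the same conclusion holds for $SQ$.

(iii) For $r=2$ there are priors $\Pi_n$ on $\mathcal N_n$ with the following property. Every $T$ with $\sup_{\mathcal N_n}R_n(T,G)\le\{1+o(1)\}V_n(F_n)$ satisfies

$$\int E_G\int_0^1(T_p-HD_p)^2\,\omega(p)\,dp\;\Pi_n(dG)=o\{V_n(F_n)\}.$$

We call an estimator *efficient* if its maximum risk over $\mathcal N_n$ attains the bound in (i). For fixed $F$, the radius $\varepsilon_n$ can be any sequence that tends to zero slowly enough.

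The theorem concerns each distribution separately, and the size of the bound varies greatly with $F$. With $r=2$ it is of order $n^{-1}$ for the uniform distribution and $n^{-1/2}$ for a two point distribution. Intermediate powers appear in Section 4. One estimator, with no tuning parameter, attains the rate and the constant in all these cases. By (iii), it is essentially the only one that does.

The reason is as follows. On the scale $\sigma_p$, the data reveal the shape of $Q$ near $p$ but displace it by a normal error. Estimating $Q(p)$ is then a normal location problem with a possibly nonlinear target. The best rule averages over a normal displacement of the same size, and the bootstrap does exactly this.

The bound can also be estimated from the data.

*Corollary 1.* Let $r>1$, assume Condition T, and let $T$ be as in Theorem 1(ii). Then, under $F_n$,

$$E\int_0^1\sum_iP(I_p=i)\,|X_{(i)}-T_p|^r\,\omega(p)\,dp\sim V_n(F_n).$$

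For $r=2$ and the Harrell–Davis ranks, the inner sum is a variance estimate of the type proposed by Maritz and Jarrett (1978). After integration it is thus asymptotically unbiased for the whole mean square error of $HD$.

## 3. THE SAMPLE QUANTILE AND THE CHOICE OF BANDWIDTH

In this section $r=2$. The efficiency of the sample quantile is $e_n=V_n(F_n)/R_n(SQ,F_n)$.

*Theorem 2.* Under Condition T,

$$R_n(SQ,F_n)\sim2V_{2n}(F_n)\qquad\text{and}\qquad 2^{-1/2}-o(1)\le e_n\le1 .$$

For fixed $F$ and $\omega=1$, let $s_n=\sum_i\mathrm{Var}\,X_{(i)}$. Then $e_n\sim s_n/s_{2n}$, so the sample quantile is efficient if and only if $s_{2n}/s_n\to1$. This holds when $s_n$ converges or grows like a power of $\log n$. It fails when $s_n$ grows like a power of $n$.

Theorems 1 and 2 together put a ceiling on the gain from smoothing. Under Condition T, no estimator can reduce the local maximum risk of $SQ$ by an asymptotic factor greater than $\sqrt2$. The next result shows that the ceiling is reached, and gives the cost of each other choice of local weights. Write $\Phi$ and $F_W$ for the distribution functions of $Z$ and $W$.

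*Theorem 3.* Let $F$ be fixed, with a finite moment of order greater than four, and suppose that $Q$ has at least one jump. Put

$$\Gamma=\sum_s\omega(s)\,[s(1-s)]^{1/2}\,[Q(s+)-Q(s)]^2 .$$

Then $V_n(F)\sim\Gamma(\pi n)^{-1/2}$. Every $L$-estimator $T$ with local ranks and limit $W$ satisfies

$$\frac{R_n(T,F)}{V_n(F)}\to1+\sqrt\pi\int_{-\infty}^\infty[F_W(t)-\Phi(t)]^2\,dt. \tag{3.1}$$

In particular $R_n(SQ,F)/V_n(F)\to\sqrt2$, and $R_{2n}(SQ,F)\sim R_n(HD,F)$.

The right side of (3.1) equals one only when $W$ is standard normal. At a single such $F$, efficiency therefore determines both the shape and the width of the kernel. For $KL_p$ it forces $k/n\to1/2$ among positive limiting fractions. This agrees with the known similarity between half sampling and bootstrap averaging (Friedman and Hall 2007).

Larger bandwidths are costly here. Let $F$ be bounded, with a jump of size $\Delta$ in $Q$ at $s$. Let $K$ be bounded with compact support, and let $h\to0$ be free of $p$. Near $s$, the function $p\mapsto KQ_p$ has Lipschitz constant $O(1/h)$. It therefore errs by at least $\Delta/4$ on an interval of length proportional to $h$, on one side of $s$. With $h$ of order $n^{-1/3}$, the efficiency is $O(n^{-1/6})$. The bandwidth that is best in second order for smooth $Q$ thus has limiting efficiency zero at such a distribution.

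## 4. EXAMPLES

For $W=\gamma Z$, the limit (3.1) equals $(2+2\gamma^2)^{1/2}-\gamma$. Table 1 gives some values.

**Table 1** *Limiting ratio of risk to the efficiency bound under the conditions of Theorem 3.*

| $h/\sigma_p$, Gaussian kernel | 0 ($SQ$) | 1/2 | 1 ($HD$) | 2 | 4 |
|---|---|---|---|---|---|
| Equivalent $k/n$ for $KL$ | 1 | 4/5 | 1/2 | 1/5 | 1/17 |
| Ratio | 1.414 | 1.081 | 1 | 1.162 | 1.831 |

A gap is not needed for the sample quantile to be inefficient. Take $r=2$ and $\omega=1$. Let $F$ have a continuous density on a compact interval. Suppose the density is positive except at one interior point $x_0$, near which it is asymptotic to a multiple of $|x-x_0|^\beta$ with $\beta>1$. Then

$$V_n(F)\asymp n^{-(\beta+3)/(2\beta+2)},\qquad e_n\to2^{-(\beta-1)/(2\beta+2)}. \tag{4.1}$$

For the density $3x^2/2$ on $[-1,1]$ the limit is $0.891$. As $\beta$ varies, every value between $1/\sqrt2$ and 1 occurs.

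The ceiling $\sqrt2$ is specific to squared error. For a two point distribution and any $r>1$, the limiting efficiency of $SQ$ is less than one, and it is $O(2^{-r})$ as $r\to\infty$. Absolute error is thus the only power loss under which $SQ$ is efficient at every distribution satisfying Condition T.

All these results are asymptotic and concern integrated error. They make no claim about a single level $p$, and so do not conflict with the second order theory at a smooth point. With $\omega=1$ they do not cover Pareto tails, for which a few extreme observations carry a fixed share of the risk.

## APPENDIX

For a random variable $Y$, put $\mathsf v(Y)=\min_cE|Y-c|^r$, and let $\mathsf c(Y)$ be the minimizer. It is unique for $r>1$. For $r=1$ we apply $\mathsf c$ only to degenerate laws. Conditional versions are written $\mathsf v(Y\mid\mathcal G)$ and $\mathsf c(Y\mid\mathcal G)$. Note that $\mathsf v^{1/r}$ is a seminorm bounded by $\|Y\|_r$, and that $|\mathsf c(Y)|\le2\|Y\|_r$. Unless $F$ is fixed, constants $C$ depend only on $r$, $\omega$ and the constants in (1.1). We often drop the subscript $n$.

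**Verification of (1.1) and (1.2).** Let $Y$ be beta $(Nv,N(1-v))$, or let $NY$ be binomial $(N,v)$, with $N\ge1$. Then

$$\|Y-v\|_b\le C_b\big([v(1-v)/N]^{1/2}+N^{-1}\big). \tag{A.1}$$

Also $(Y-v)/[v(1-v)/N]^{1/2}\to Z$ in distribution when $Nv(1-v)\to\infty$. In the binomial case these are Rosenthal's inequality and the central limit theorem. In the beta case, write $Y=\Gamma_1/(\Gamma_1+\Gamma_2)$ with independent gamma variables. Then $Y$ is independent of $\Gamma_1+\Gamma_2$, and $(Y-v)(\Gamma_1+\Gamma_2)=(1-v)\Gamma_1-v\Gamma_2$. A gamma variable of shape $s$ has centered $L_b$ norm at most $C_b(\sqrt s+1)$, and is asymptotically normal as $s\to\infty$. Both claims follow.

This handles $HD_p$ and $B_p$, and the cases $SQ_p$ and $KQ_p$ are immediate. For $KL_p$, write

$$I_p/n-p=(j-kp)/n+(1-k/n)(Y-p)+[N-(n-k)Y]/n,$$

and treat the last term conditionally on $Y$. The limiting variance, in units of $\sigma_p^2$, is $(1-\theta)^2/\theta+(1-\theta)=(1-\theta)/\theta$.

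**Proof of Lemma 1.** By a diagonal argument, it suffices to show $\tau_{n,m}=o(V_n)$ for each fixed $m$. Write $U_{(i)}$ for uniform order statistics. Uniformly for $p$ in a compact subinterval of $(0,1)$, each of the events $U_{(\lceil np\rceil)}>p+n^{-1/2}$ and $U_{(\lceil np\rceil)}<p-n^{-1/2}$ has probability bounded away from zero for large $n$. Hence

$$\mathsf v(SQ_p)\ge C^{-1}[Q(p+n^{-1/2})-Q(p-n^{-1/2})]^r .$$

Choose the subinterval so that $Q$ is not constant on its interior. The increment then has integral at least $C^{-1}n^{-1/2}$, and Jensen's inequality gives $V_n\ge C^{-1}n^{-r/2}$. If $Q$ has a jump, the same display gives $V_n\ge C^{-1}n^{-1/2}$.

In case (i), $\tau_{n,m}=o(n^{-a})=o(n^{-r/2})$. In case (ii), the Cauchy–Schwarz inequality gives $\tau_{n,m}=o(n^{-1/2})$.

In case (iii), a bounded tail contributes $o(n^{-1})$. Suppose instead that $L(u)=uQ'(1-u)$ is slowly varying. By Potter's bounds (Bingham, Goldie and Teugels 1987, Theorem 1.5.6), the upper tail contributes $O\{L(1/n)^2/n\}$. For fixed $i$, the variable $[X_{(n+1-i)}-Q(1-1/n)]/L(1/n)$ converges in distribution to minus the logarithm of a gamma variable of shape $i$. The limit has variance at least $1/i$. Fatou's lemma and $\sum1/i=\infty$ give $nV_n/L(1/n)^2\to\infty$. The lower tail is treated in the same way. ∎

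**A change of scale.** Put $\varphi(p)=2\sqrt n\arcsin\sqrt p$, so that $\varphi'(p)=1/\sigma_p$. Let $\psi$ be its inverse, defined on $(0,\ell)$ with $\ell=\pi\sqrt n$. Comparing arc with chord for the points $(\sqrt u,\sqrt{1-u})$ of the unit circle gives

$$|\varphi(u)-\varphi(p)|\le2\pi\min\{|u-p|/\sigma_p,\ (n|u-p|)^{1/2}\}.$$

Use the first bound when $\sigma_p\ge1/n$ and the second otherwise. Applying this to $I_p/n$ about $p$, and to $U_{(i)}$ about $i/n$, we obtain from (1.1) and (A.1) that

$$\sup_{n,p}\|\varphi(U_{(I_p)})-\varphi(p)\|_b<\infty\quad\text{for every }b. \tag{A.2}$$

Moreover, when $npq\to\infty$,

$$\varphi(p+\sigma_py)-\varphi(p)\to y\quad\text{uniformly for bounded }y. \tag{A.3}$$

Define $\lambda$ on $(0,\ell)$ by $\omega(p)\,dp=\lambda(x)\,dx$ with $x=\varphi(p)$, and set $\lambda=0$ elsewhere. Let $d(x)$ be the distance from $x$ to the complement of $(0,\ell)$. Since $pq=\frac14\sin^2(x/\sqrt n)$, we have $npq\asymp d(x)^2$ and $\lambda(x)\asymp n^{-1-a}d(x)^{2a+1}$. Consequently

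$$\lambda(x+y)\le C(1+|y|)^{2a+1}\lambda(x)\quad\text{if }d(x)\ge1. \tag{A.4}$$

The same formula for $pq$, with the uniform continuity of $\omega_0$, gives

$$\lambda(x+y)/\lambda(x)\to1\quad\text{as }d(x)\to\infty,\ \text{uniformly for bounded }y. \tag{A.5}$$

Let $m\to\infty$ with $m/n\to0$, and put $M=\varphi(m/n)\ge2\sqrt m$. Let $g=Q^m\circ\psi$, extended to the line so that it is constant on $(-\infty,M]$ and on $[\ell-M,\infty)$. With $\kappa=2a+3$, define

$$\Delta(x)=g(x+1)-g(x-1),\qquad A(x)=\sum_{j\in\mathbb Z}(1+|j|)^{-\kappa}\Delta(x+j),$$

$$S=\int\lambda\Delta^r,\qquad\rho(x)=\mathsf v\{g(x+Z)\},\qquad J=\int\lambda\rho .$$

If $g$ is constant, all these quantities vanish and the statements about clipped data below are trivial. Otherwise $A>0$ everywhere.

*Lemma 2.* (a) $|g(x+y)-g(x)|\le(1+|y|)^\kappa A(x)$.

(b) $\int\lambda A^r\le CS$, and $\int_{d(x)<M/2}\lambda A^r=o(S)$.

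(c) $\int|\lambda(x+y)-\lambda(x)|A(x)^r\,dx$ is at most $C(1+|y|)^{2a+1}S$, and is $o(S)$ for each fixed $y$.

(d) $C^{-1}S\le J\le CS$.

**Proof.** By monotonicity, $|g(x+y)-g(x)|\le\sum_{|j|\le|y|}\Delta(x+j)$, which gives (a).

Jensen's inequality gives $A(x)^r\le C\sum_j(1+|j|)^{-\kappa}\Delta(x+j)^r$. Since $\Delta$ vanishes unless $d(x)\ge M-1$, (A.4) yields

$$\int\lambda(x+y)\Delta(x+j)^r\,dx\le C(1+|y|)^{2a+1}(1+|j|)^{2a+1}S .$$

Summing over $j$ proves the upper bounds in (b) and (c). When $d(x)<M/2$, only terms with $|j|\ge M/2-1$ occur, which proves the rest of (b). For fixed $y$, each term of the series for (c) is $o(S)$ by (A.5). Dominated convergence in $j$ completes (c).

Finally, any $c$ is at least $\Delta(x)/2$ below $g(x+1)$ or at least $\Delta(x)/2$ above $g(x-1)$. Together with (a), this gives $P(Z>1)[\Delta(x)/2]^r\le\rho(x)\le CA(x)^r$, and hence (d). ∎

The next lemma takes the place of differentiability.

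*Lemma 3.* Let $g_n$ be nondecreasing, with $|g_n(y)|\le(1+|y|)^\kappa$. Let $Y_n$ be random variables and $\mathcal G_n$ be $\sigma$-fields.

(a) Suppose $Y_n=Z_n+W_n$, where $Z_n$ is $\mathcal G_n$-measurable and each moment of $Z_n$ and $W_n$ is bounded. Suppose $Z_n\to Z_0$ in distribution, and the conditional law of $W_n$ given $\mathcal G_n$ converges weakly in probability to the law of $W_0$. Take $Z_0$ and $W_0$ independent, and suppose their sum has a continuous distribution. Then

$$E|\mathsf c\{g_n(Y_n)\mid\mathcal G_n\}|^r-E|\mathsf c\{g_n(Z_0+W_0)\mid Z_0\}|^r\to0 .$$

The same holds with $\mathsf v$ in place of $|\mathsf c|^r$.

(b) If the conditional law of $Y_n$ given $\mathcal G_n$ converges weakly in probability to that of $Z$, then

$$\liminf\big[E\,\mathsf v\{g_n(Y_n)\mid\mathcal G_n\}-\mathsf v\{g_n(Z)\}\big]\ge0 .$$

**Proof.** By Helly's theorem, it suffices to work along subsequences on which $g_n$ converges to a monotone $g_\infty$ at its continuity points. Then $g_n(y_n)\to g_\infty(y)$ whenever $y_n\to y$ and $y$ is a continuity point.

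(a) Let $P_n$ be the conditional law of $W_n$, and $P$ the law of $W_0$. The higher moments of $P_n$ are bounded in probability. Hence $P_n\to P$ in probability in the Wasserstein metric of order $\kappa r$, and $(Z_n,P_n)\to(Z_0,P)$ in distribution.

For almost every value $z$ of $Z_0$, the variable $z+W_0$ almost surely avoids the countably many discontinuities of $g_\infty$. Fix such a $z$, and take any deterministic sequence $(z_n,P_n')\to(z,P)$. The law of $g_n(z_n+\cdot)$ under $P_n'$ then converges to that of $g_\infty(z+W_0)$, together with its $r$th moment. The functionals $\mathsf c$ and $\mathsf v$ are continuous under this convergence.

The extended continuous mapping theorem (van der Vaart and Wellner 1996, Theorem 1.11.1) now gives convergence in distribution of the conditional $\mathsf c$ and $\mathsf v$. The moment bounds give uniform integrability, and so convergence of expectations. The same argument with $(Z_0,W_0)$ in place of $(Z_n,W_n)$ gives the same limit.

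(b) Pass to a further subsequence along which the conditional laws converge almost surely. The conditional law of $g_n(Y_n)$ then tends weakly to that of $g_\infty(Z)$. The functional $\mathsf v$ is lower semicontinuous under weak convergence: apply Fatou's lemma if the minimizers stay bounded, and tightness if they do not. Another use of Fatou's lemma gives $\liminf E\,\mathsf v\{g_n(Y_n)\mid\mathcal G_n\}\ge\mathsf v\{g_\infty(Z)\}$. By dominated convergence, $\mathsf v\{g_n(Z)\}\to\mathsf v\{g_\infty(Z)\}$. ∎

We shall apply Lemma 3 to $y\mapsto[g(x+y)-g(x)]/A(x)$, along arbitrary sequences $x=x_n$ with $d(x)\ge M/2$. Since the sequences are arbitrary, the resulting errors are $o\{A(x)^r\}$ uniformly in such $x$. By Lemma 2(b) they integrate to $o(S)$.

*Lemma 4.* For any distributions with finite $r$th moments, and any $m\to\infty$ with $m/n\to0$,

$$V_n^{1/r}=\{1+o(1)\}J^{1/r}+O(\tau_{n,m}^{1/r}). \tag{A.6}$$

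Hence $V_n\sim J\asymp S$ under Condition T. Under that condition, let $T$ be built from local ranks with limit $W$, where $r>1$, or let $T=SQ$, where $r\ge1$. Put $\delta(x)=\mathsf c\{g(x+W)\}$. Then, for any $\varepsilon\to0$ and uniformly in $G\in\mathcal N(F_n,\varepsilon)$,

$$R_n(T,G)=\int\lambda(x)\,E|\delta(x)-g(x+Z)|^r\,dx+o(S). \tag{A.7}$$

**Proof.** Let $H$ be the distribution function on $(0,1)$ with density $(dG/dF)\circ Q$. Then $G$ has quantile function $Q\circ H^{-1}$, and its order statistics may be written $Q\{H^{-1}(U_{(i)})\}$. Since $|H'-1|\le\varepsilon$, both $H(u)/u$ and $[1-H(u)]/(1-u)$ are $1+O(\varepsilon)$. It follows that $\varphi\circ H^{-1}\circ\psi$ has slope $1+O(\varepsilon)$. Also, uniformly in $u$,

$$\omega\{H(u)\}H'(u)=\{1+o(1)\}\,\omega(u). \tag{A.8}$$

*Step 1: clipped data.* Replace $Q$ by $Q^m$ in the data and in the target. Write the level as $p=H\{\psi(x)\}$, and let $\mathcal G$ be generated by the uniform sample. The target is $g(x)$. The estimate is $\mathsf c\{g(x+Y)\mid\mathcal G\}$, where

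$$Y=\varphi\{H^{-1}(U_{(I_p)})\}-x=\{1+O(\varepsilon)\}\,[\varphi(U_{(I_p)})-\varphi(p)].$$

By (A.2) and Lemma 2(a), the risk at this level is $O\{A(x)^r\}$ for every $x$.

Now let $d(x)\ge M/2$, so that $npq\to\infty$. Put $i_0=\lceil np\rceil$ and $Z_n=\varphi(U_{(i_0)})-\varphi(p)$. Then $Z_n\to Z$ in distribution. The difference $U_{(i)}-U_{(i_0)}$ has mean $(i-i_0)/(n+1)$ and variance at most $|i-i_0|/n^2$. Since $|I_p-i_0|=O_P(n\sigma_p)$ and $n\sigma_p\to\infty$, (A.3) gives

$$Y-Z_n=(I_p/n-p)/\sigma_p+o_P(1).$$

As $I_p$ is independent of $\mathcal G$, Lemma 3(a) applies with $(Z_0,W_0)=(Z,W)$. By (A.8) and Lemma 2(b), the clipped risk is

$$\int\lambda(x)\,E|\delta(x+Z)-g(x)|^r\,dx+o(S).$$

Shift $x$ by $Z$ and use the symmetry of $Z$. The integral becomes

$$\int E\big[\lambda(x+Z)\,|\delta(x)-g(x+Z)|^r\big]\,dx .$$

Since $|\delta(x)-g(x+y)|\le C(1+|y|)^\kappa A(x)$, Lemma 2(c) and dominated convergence let us replace $\lambda(x+Z)$ by $\lambda(x)$, with error $o(S)$. This proves (A.7) for clipped data.

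Lemma 3(a) for $\mathsf v$, with trivial $\mathcal G_n$, $Z_0=0$ and $W_0=Z$, shows in the same way that the clipped version of $V_n$ is $J+o(S)$.

*Step 2: the tails.* For $k\ge1$ and $p\ge2k/n$, (1.1) gives $P(I_p\le k)\le C_b(np)^{-b/2}$. Taking $b>2a+2$, we obtain

$$\int_0^1P(I_p\le k)\,\omega(p)\,dp\le C(k/n)^{1+a}\qquad(0\le k\le n).$$

Let $N_u$ count the uniform observations not exceeding $u$. Then $U_{(I_p)}\le u$ exactly when $I_p\le N_u$. Also $EN_u^{1+a}\le Cnu(1+nu)^a$. Therefore

$$\int_0^1P(U_{(I_p)}\le u)\,\omega(p)\,dp\le Cu\,(m/n)^a\qquad(u\le2m/n).$$

The lower tail part of $|Q-Q^m|^r\circ H^{-1}$ is nonincreasing and vanishes beyond $2m/n$. Integrate the last bound over its level sets, and argue symmetrically in the upper tail. If $X^m_{(i)}$ denotes a clipped order statistic, this gives

$$E\int_0^1 t_p^r\,\omega(p)\,dp\le C\tau_{n,m},\qquad\text{where}\quad t_p^r=\sum_iP(I_p=i)\,|X_{(i)}-X_{(i)}^m|^r. \tag{A.9}$$

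Clipping the target also changes it by at most $C\tau_{n,m}^{1/r}$ in $L_r(\omega)$. Since $\mathsf v^{1/r}$ is a seminorm, (A.9) for the sample quantile proves (A.6).

*Step 3: removing the clipping.* Let $T^m$ be the estimate from clipped data, and put $z_p^r=\sum_iP(I_p=i)|X^m_{(i)}-T^m_p|^r$. By (A.2) and Lemma 2, $E\int z_p^r\,\omega(p)\,dp\le CS$. We claim that for every $\eta>0$,

$$|T_p-T_p^m|\le\eta z_p+C_\eta t_p. \tag{A.10}$$

For $SQ$ this is trivial. For $r>1$, work in $L_r$ of the law of $I_p$. By the minimizing properties of $T_p$ and $T_p^m$, the vectors $X^m-T_p$ and $X^m-T_p^m$ have norm at most $z_p+2t_p$. Their midpoint has norm at least $z_p$, and their difference has norm $|T_p-T_p^m|$.

The space $L_r$ is uniformly convex, with a modulus depending only on $r$ (Clarkson 1936). So there is $\eta'>0$ such that $t_p\le\eta'z_p$ implies $|T_p-T_p^m|\le\eta z_p$. In the remaining case, $|T_p-T_p^m|\le2z_p+2t_p\le(2+2/\eta')t_p$. This proves (A.10).

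The $r$th roots of the clipped and unclipped risks thus differ by at most $C\eta S^{1/r}+C_\eta'\tau_{n,m}^{1/r}$. Under Condition T we have $\tau_{n,m}=o(S)$, and $\eta$ is arbitrary. This proves (A.7). ∎

**Proof of Theorem 1.** We begin with (ii). If $W$ is standard normal, the expectation in (A.7) is $\rho(x)$ by the definition of $\delta$. For $r=1$ and $SQ$ it is again $\rho(x)$, because $g(x)$ is a median of $g(x+Z)$. In both cases the risk is $J+o(S)\sim V_n$.

For (i), choose $\eta\to0$ with $m\varepsilon^2\eta^3\to\infty$. Put $u_j=\frac12(1+\eta)^{-j}$, and stop at the first $u_j\le m/(20n)$. These points and their reflections $1-u_j$ divide $(0,1)$ into cells. The cell lengths $L_i$ satisfy $\sum1/L_i\le Cn/(m\eta^2)$. If $d\{\varphi(u)\}\ge M/2$, then $\min(u,1-u)\ge m/(10n)$, so $u$ lies in a cell of length at most $\eta\min(u,1-u)$.

Let $\alpha=\eta n$. Under a prior $\Pi^0$, let the cell masses $\pi_i$ be Dirichlet with parameters $\alpha L_i$, and let $H$ spread each mass uniformly over its cell. Let $\mathcal E$ be the event that $|\pi_i/L_i-1|\le\varepsilon$ for every $i$. By Chebyshev's inequality,

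$$\Pi^0(\mathcal E^c)\le\sum_i\frac1{\alpha L_i\varepsilon^2}\le\frac C{m\varepsilon^2\eta^3}\to0 .$$

Let $\Pi$ be $\Pi^0$ conditioned on $\mathcal E$. On $\mathcal E$, the image $G$ of $H$ under $Q$ belongs to $\mathcal N_n$ and has quantile function $Q\circ H^{-1}$. This defines the prior $\Pi_n$.

Give the statistician a sample from $H$, generating a $\sigma$-field $\mathcal G$. This can only help, since applying $Q$ produces a sample from $G$. Clipping is a contraction and cannot increase $\mathsf v$. The Bayes risk is therefore at least

$$E\int_0^1\mathsf v\big[Q^m\{H^{-1}(p)\}\mid\mathcal G\big]\,\omega(p)\,dp .$$

Let $\bar H$ be the posterior mean of $H$ under $\Pi$. It also satisfies $|\bar H'-1|\le\varepsilon$. Substitute $p=\bar H(u)$ and $u=\psi(x)$. By (A.8), the Bayes risk is at least

$$\{1-o(1)\}\int\lambda(x)\,E\,\mathsf v\{g(x+Y)\mid\mathcal G\}\,dx,\qquad Y=\varphi\big[H^{-1}\{\bar H(u)\}\big]-x. \tag{A.11}$$

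We show that the conditional law of $Y$ tends in probability to the standard normal along any sequence with $d(x)\ge M/2$. Probabilities refer to the joint law under $\Pi$.

First consider the posterior computed from $\Pi^0$. It is Dirichlet with parameters $\alpha L_i+n_i$, where the $n_i$ are the cell counts. Let $v$ be the left end of the cell containing $u$, and let $N_v$ count the observations below $v$. Then $H(v)$ is conditionally beta with parameters $\alpha v+N_v$ and $\alpha(1-v)+n-N_v$. We have $\alpha=o(n)$, $\varepsilon\to0$ and $nu(1-u)\to\infty$. So these parameters are asymptotic in probability to $nu$ and $n(1-u)$. Thus $H(v)/\sigma_u$, centered at its posterior mean, is asymptotically standard normal, and its variance tends to one.

The remainder $H(u)-H(v)$ is a fixed fraction of one cell mass $\pi_i$. Its posterior variance is at most $(\alpha L_i+n_i)/(\alpha+n)^2$, which has expectation at most $2L_i/n\le4\eta\sigma_u^2$. The conclusion for $H(v)$ therefore holds for $H(u)$ as well.

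The posterior under $\Pi$ is this posterior conditioned on $\mathcal E$. Since $\Pi^0(\mathcal E^c\mid\mathcal G)\to0$ in probability, the conditioning has vanishing effect in total variation. By the Cauchy–Schwarz inequality, it moves the mean of $H(u)$ by $o_P(\sigma_u)$. Hence $[\bar H(u)-H(u)]/\sigma_u$ is conditionally asymptotically standard normal under $\Pi$. Finally,

$$H^{-1}\{\bar H(u)\}-u=\{1+O(\varepsilon)\}\,[\bar H(u)-H(u)],$$

and (A.3) gives the claim about $Y$.

Lemma 3(b) now gives $E\,\mathsf v\{g(x+Y)\mid\mathcal G\}\ge\rho(x)-o\{A(x)^r\}$, uniformly for $d(x)\ge M/2$. By Lemma 2(b), (A.11) is at least $J-o(S)\sim V_n$. This proves (i).

For (iii), let $T^*_p$ be the posterior mean of $Q\{H^{-1}(p)\}$. The average risk of any $T$ equals the Bayes risk plus $E\int(T_p-T_p^*)^2\omega(p)\,dp$. The Bayes risk is at least $\{1-o(1)\}V_n$. So the second term is $o(V_n)$, both for an efficient $T$ and for $HD$. The triangle inequality completes the proof. ∎

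**Proof of Corollary 1.** For clipped data, the sum is $\mathsf v\{g(x+Y)\mid\mathcal G\}$ in the notation of Step 1 above. By Lemma 3(a), its expected integral is $\int\lambda(x)E\rho(x+Z)\,dx+o(S)$. Shifting $x$ and using Lemma 2(c) turns this into $J+o(S)$. The clipping is removed by (A.9) and the seminorm property. ∎

**Proof of Theorem 2.** Put

$$D(t)=\int\lambda(x)\,[g(x+t)-g(x)]^2\,dx .$$

By Lemma 2, $D(t)\le C(1+|t|)^{2\kappa}S$. From (A.7) with $W=0$,

$$R_n(SQ,F_n)=ED(Z)+o(S).$$

Let $Z'$ be an independent copy of $Z$, and fix $\gamma>0$. Then $\mathrm{Var}\,g(x+\gamma Z)=\frac12E[g(x+\gamma Z)-g(x+\gamma Z')]^2$. Shifting $x$ by $\gamma Z'$ and using Lemma 2(c) gives

$$\int\lambda(x)\,\mathrm{Var}\,g(x+\gamma Z)\,dx=\tfrac12ED(\sqrt2\,\gamma Z)+o(S). \tag{A.12}$$

With $\gamma=1$ this says that $V_n=\frac12ED(\sqrt2Z)+o(S)$.

Replacing $(n,m)$ by $(2n,2m)$ leaves $Q^m$ and $\tau_{n,m}$ unchanged, and multiplies $\varphi$ by $\sqrt2$. It therefore replaces $J$ by the left side of (A.12) with $\gamma=2^{-1/2}$. Since $ED(Z)\ge J\asymp S$, (A.6) gives $V_{2n}\sim\frac12ED(Z)$. This proves the first assertion.

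The bound $e_n\le1$ holds because variance is at most mean square error. For the other bound, write each increment of $g$ as an integral against the nonnegative measure $dg$. This measure is supported where $d\ge M$. Fubini's theorem and (A.5) give, for fixed $t\ne0$,

$$D(t)=\{1+o(1)\}\iint\lambda(y)\,(|t|-|y-y'|)_+\,dg(y)\,dg(y').$$

For $s\ge0$ we have $(\sqrt2|t|-s)_+\ge\sqrt2(|t|-s)_+$. Hence $D(\sqrt2t)\ge\sqrt2D(t)-o(S)$. By dominated convergence, $V_n\ge2^{-1/2}ED(Z)-o(S)$, as required. ∎

**Proof of Theorem 3.** Condition T holds by Lemma 1(ii). The moment assumption also gives $\int[s(1-s)]^{1/4}\,dQ(s)<\infty$. Put $\chi(t)=P(W>t)-1\{Z>t\}$. Then

$$\delta(x)-g(x+Z)=\int \chi(y-x)\,dg(y),$$

$$E\chi(t)^2=[F_W(t)-\Phi(t)]^2+\Phi(t)[1-\Phi(t)].$$

The last function decays faster than every power of $|t|$. The integral in (A.7) equals $\iint C_n(s,s')\,dQ^m(s)\,dQ^m(s')$, where

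$$C_n(s,s')=\int\lambda(x)\,E\big[\chi\{\varphi(s)-x\}\,\chi\{\varphi(s')-x\}\big]\,dx .$$

Note that $\sqrt n\,\lambda\{\varphi(s)\}=\omega(s)[s(1-s)]^{1/2}$. On the support of $dQ^m$, the Cauchy–Schwarz inequality and (A.4) give

$$\sqrt n\,|C_n(s,s')|\le C[s(1-s)\,s'(1-s')]^{1/4}.$$

For fixed $s\ne s'$ we have $|\varphi(s)-\varphi(s')|\to\infty$, so $\sqrt n\,C_n(s,s')\to0$. For $s=s'$, (A.4) and (A.5) give the limit $\omega(s)[s(1-s)]^{1/2}\int E\chi(t)^2\,dt$. By dominated convergence, $\sqrt n$ times the integral in (A.7) tends to

$$\Gamma\Big\{\pi^{-1/2}+\int[F_W(t)-\Phi(t)]^2\,dt\Big\},$$

because $\int\Phi(1-\Phi)=\pi^{-1/2}$. Taking $W$ standard normal gives $\sqrt n\,J\to\Gamma\pi^{-1/2}$. This proves the formula for $V_n$, and then (3.1).

For $W=\gamma Z'$, the integral in (3.1) equals

$$E|Z-\gamma Z'|-\tfrac12(1+\gamma)E|Z-Z'|=\pi^{-1/2}\big\{(2+2\gamma^2)^{1/2}-1-\gamma\big\}.$$

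This gives Table 1 and, with $\gamma=0$, the statements about $SQ$. ∎

**Proof of the claims in Section 4.** For (4.1), Condition T holds by Lemma 1(iii). Put $\nu=1/(\beta+1)<1/2$ and $y_0=\varphi\{F(x_0)\}$. The functions $y\mapsto n^{\nu/2}[g(y_0+y)-g(y_0)]$ converge to a positive multiple of $\mathrm{sign}(y)|y|^\nu$. Their derivatives are bounded by $C|y|^{\nu-1}$, which is square integrable at infinity. Also $\sqrt n\,\lambda(y_0+y)$ is bounded and tends to a positive constant.

By dominated convergence, $n^{\nu+1/2}D(t)$ tends to a positive multiple of $|t|^{2\nu+1}$, and it is bounded by another multiple. Since $V_n\sim\frac12ED(\sqrt2Z)$ and $R_n(SQ,F)\sim ED(Z)$, we obtain $V_n\asymp n^{-\nu-1/2}$ and $e_n\to2^{\nu-1/2}$.

For a two point distribution, we may take $g$ to be a unit step at a point $y_0$. Write $\Phi=\Phi(x)$. The expectation in (A.7) at $y_0+x$ is $\min(\Phi,1-\Phi)$ for $SQ$, whereas for $r>1$

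$$\rho(y_0+x)=\frac{\Phi(1-\Phi)}{[\Phi^{1/(r-1)}+(1-\Phi)^{1/(r-1)}]^{r-1}} .$$

This is strictly less than $\min(\Phi,1-\Phi)$. By the arithmetic–geometric mean inequality, it is also at most $2^{1-r}[\Phi(1-\Phi)]^{1/2}$. By (A.4) and (A.5), the limiting efficiency is the ratio of the integrals of $\rho(y_0+x)$ and $\min(\Phi,1-\Phi)$ over $x$. Both claims follow. ∎

## REFERENCES

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), *Regular Variation*, Cambridge: Cambridge University Press.

Bobkov, S. and Ledoux, M. (2019), "One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances," *Memoirs of the American Mathematical Society*, 261, No. 1259.

Brewer, K.R.W. (1986), "Likelihood Based Estimation of Quantiles and Density Functions," unpublished manuscript, described in Sheather and Marron (1990).

Bühlmann, P. and Yu, B. (2002), "Analyzing Bagging," *The Annals of Statistics*, 30, 927–961.

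Clarkson, J.A. (1936), "Uniformly Convex Spaces," *Transactions of the American Mathematical Society*, 40, 396–414.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956), "Asymptotic Minimax Character of the Sample Distribution Function and of the Classical Multinomial Estimator," *The Annals of Mathematical Statistics*, 27, 642–669.

Falk, M. (1984), "Relative Deficiency of Kernel Type Estimators of Quantiles," *The Annals of Statistics*, 12, 261–268.

Feldman, V., McMillan, A., Sivakumar, S. and Talwar, K. (2024), "Instance-Optimal Private Density Estimation in the Wasserstein Distance," arXiv:2406.19566.

Ferguson, T.S. (1973), "A Bayesian Analysis of Some Nonparametric Problems," *The Annals of Statistics*, 1, 209–230.

Friedman, J.H. and Hall, P. (2007), "On Bagging and Nonlinear Estimation," *Journal of Statistical Planning and Inference*, 137, 669–683.

Harrell, F.E. and Davis, C.E. (1982), "A New Distribution-Free Quantile Estimator," *Biometrika*, 69, 635–640.

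Kaigh, W.D. and Lachenbruch, P.A. (1982), "A Generalized Quantile Estimator," *Communications in Statistics, Part A*, 11, 2217–2238.

Lando, T. and Tedesco, L. (2026), "Nonparametric Inference Based on Expected Order Statistics," arXiv:2605.25897.

Maritz, J.S. and Jarrett, R.G. (1978), "A Note on Estimating the Variance of the Sample Median," *Journal of the American Statistical Association*, 73, 194–196.

Millar, P.W. (1979), "Asymptotic Minimax Theorems for the Sample Distribution Function," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 48, 233–252.

Niles-Weed, J. and Berthet, Q. (2022), "Minimax Estimation of Smooth Densities in Wasserstein Distance," *The Annals of Statistics*, 50, 1519–1540.

Pitman, E.J.G. (1939), "The Estimation of the Location and Scale Parameters of a Continuous Population of Any Given Form," *Biometrika*, 30, 391–421.

Reiss, R.-D. (1980), "Estimation of Quantiles in Certain Nonparametric Models," *The Annals of Statistics*, 8, 87–105.

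Sheather, S.J. and Marron, J.S. (1990), "Kernel Quantile Estimators," *Journal of the American Statistical Association*, 85, 410–416.

Singh, S. and Póczos, B. (2018), "Minimax Distribution Estimation in Wasserstein Distance," arXiv:1802.08855.

van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.
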